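\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\tr}{^{\intercal}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A short proof of the lifting theorem for bipartite bilinear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short and elementary proof of the lifting theorem of Gu, Dey, and Richard. The theorem concerns one bipartite bilinear constraint over a box. It says that a convex inequality which is valid when some variables are held at their bounds can always be lifted with finite coefficients. We show, by induction on the number of fractional coordinates, that the violation of the seed inequality is at most a constant times the violation of the restricted constraint. The theorem follows at once, with a formula for the lifting coefficient. The argument applies to multi-affine constraints of any degree. It also gives a short derivation of the two-slope bound on the lifting function of the bilinear cover inequality.
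\end{abstract}

\section{Introduction}

\subsection{Lifting in nonlinear programming}

To \textit{lift} is to turn an inequality for a restriction of a set into an inequality for the whole set. One fixes some variables, finds a \textit{seed inequality} for what remains, and then releases the variables, adding terms that vanish at the fixed values. The technique comes from integer programming~\cite{padberg,wolsey76,wolsey77}. It has since been developed for nonlinear programs~\cite{rt,nrt} and for conic integer programs~\cite{an}.

When the released variable is continuous, its coefficient is the supremum of a ratio whose denominator tends to zero, and this supremum may be infinite. Gu, Dey, and Richard~\cite{gdr} point out that this happens already for a disk. Their main theorem~\cite[Theorem~1]{gdr} is that it never happens for a single bipartite bilinear constraint, provided that the variables are fixed at bounds. In the same paper they introduce lifted bilinear cover inequalities, which they test computationally in~\cite{gdr2}.

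\subsection{Goal of this paper}

Our aim is to prove this theorem simply. The only earlier proof we know is the one in~\cite[Section~4]{gdr}. It uses a description of extreme points from~\cite{dsw} to reduce to three variables, and then estimates an optimal value as the released variable approaches its bound. This requires going through about a dozen positions of a moving hyperbola relative to the unit square. The proof below uses neither the reduction nor any limit. It rests on the fact that a concave function on a segment is smallest at an endpoint.

Our key step is an \textit{exact penalty} inequality, and several of its ingredients are known. The link between exact penalties and linear bounds on perturbed optimal values is classical; see~\cite{burke}. Exact penalty theorems for concave objectives and concave constraints over polytopes are given in~\cite{lpm,lpn}. Moving one coordinate at a time toward a vertex is the standard way to handle edge-concave functions~\cite{tardella,mf}. The closest argument we know is that of Hu and Liu~\cite{hl}. They treat a multi-affine objective and a \textit{nonnegative} multi-affine penalty over a product of polytopes, using the finiteness of the vertex set and an induction on the number of blocks that are not at a vertex.

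Here the constraint function may change sign. Its violation is then no longer concave along coordinate lines, and the penalized objective need not be smallest at a vertex. We deal with this by staying on the infeasible side of the constraint and stopping as soon as it becomes tight, since the seed inequality applies there.

\subsection{Main contributions}

\begin{itemize}
\item \textit{A short proof.} We prove the lifting theorem in full, without appeal to any result of~\cite{gdr} or of the other papers cited.
\item \textit{An explicit coefficient.} The proof gives a valid coefficient in terms of function values at the vertices of the box. It also lifts all fixed variables at once, and it covers constraints that are neither bipartite nor of degree two.
\item \textit{The bilinear cover inequality.} As a second use of the key step, we rederive the two-slope bound of~\cite[Theorem~5]{gdr}.
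\end{itemize}

\paragraph{Notation and organization of the paper}
We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. A coordinate of $z\in[0,1]^N$ is \textit{fractional} if it lies in $(0,1)$. Functions on a cube are real-valued, but are not assumed to be continuous. References to~\cite{gdr} are to its arXiv version. Section~\ref{sec:main} states the results and Section~\ref{sec:future} raises two questions. Sections~\ref{sec:penalty} and~\ref{sec:lifting} contain the entire proof of the lifting theorem. Section~\ref{sec:cover} treats the bilinear cover inequality.

\section{Main results}\label{sec:main}

We begin with an example that displays the two steps of the proof.

\begin{example}\label{ex:one}
As in~\cite[Example~1]{gdr}, let $S=\{x\in[0,1]^3 \mid x_1x_2+2x_1x_3\ge 1\}$, fix $x_3=0$, and take the seed inequality $\sqrt{x_1x_2}\ge 1$. Every point of $S$ satisfies
\[
1-\sqrt{x_1x_2}\ \le\ 1-x_1x_2\ \le\ 2x_3 .
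\]
The first step bounds the violation of the seed by the violation of the restricted constraint $x_1x_2\ge1$. The second bounds the latter by a multiple of the released variable. Together they give $\sqrt{x_1x_2}+2x_3\ge1$. The point $(1,0,1/2)$ shows that the coefficient $2$ cannot be lowered.
\end{example}

\subsection{Bounding the violation of a seed inequality}

The first step of Example~\ref{ex:one} is always available, up to a constant factor.

\begin{definition}
A function on $[0,1]^N$ is \textit{multi-affine} if it is affine in each variable when the others are held fixed. It is \textit{coordinatewise concave} if it is concave in each variable when the others are held fixed.
\end{definition}

\begin{proposition}\label{prop:penalty}
Let $g$ be multi-affine and $h$ be coordinatewise concave on $[0,1]^N$. Suppose that $h(z)\ge r$ whenever $g(z)\ge0$, and set
\begin{equation}\label{eq:lambda}
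\lambda:=\max\left(\{0\}\cup\left\{\ \frac{r-h(v)}{-g(v)}\ \Bigm|\ v\in\{0,1\}^N,\ g(v)<0\ \right\}\right).
\end{equation}
Then
\begin{equation}\label{eq:penalty}
r-h(z)\le\lambda\,(-g(z))^+\qquad\text{for all } z\in[0,1]^N .
\end{equation}
\end{proposition}

The number $\lambda$ is finite because it is the maximum of a finite set. It is the least nonnegative constant for which \eqref{eq:penalty} holds at the vertices of the cube. For binary $z$ and affine $g$, ratios of this kind are familiar from lifting a continuous variable into a knapsack inequality~\cite{mw}. The proposition, proved in Section~\ref{sec:penalty}, says that the same constant serves on the whole cube.

\subsection{Existence of lifting coefficients}

The next statement is~\cite[Theorem~1]{gdr}, with a formula for the coefficient added. The hypothesis made there that the restriction is nonempty is not needed.

\begin{theorem}\label{thm:lifting}
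For $Q\in\Real^{m\times n}$, $a\in\Real^m$, $b\in\Real^n$, and $c\in\Real$, consider the bipartite bilinear set
\[
S=\left\{\ (x,y)\in[0,1]^m\times[0,1]^n\ \bigm|\ x\tr Qy+a\tr x+b\tr y\ge c\ \right\}.
\]
Let $C\subseteq[m]$ and $D\subseteq[n]$. Let $S^0$ be obtained from $S$ by fixing $x_i=\tilde x_i\in\{0,1\}$ for $i\notin C$ and $y_j=\tilde y_j\in\{0,1\}$ for $j\notin D$. For $k\in[m]\setminus C$, let $S^k$ be obtained in the same way, but with $x_k$ left free. If $h$ is concave on $[0,1]^{|C|+|D|}$ and $h(x_C,y_D)\ge r$ is valid for $S^0$, then there is $f_k\in\Real$ such that
\[
h(x_C,y_D)+f_kx_k\ \ge\ r+f_k\tilde x_k
\]
is valid for $S^k$. One may take
\begin{equation}\label{eq:coefficient}
f_k=(1-2\tilde x_k)\,\lambda M_k,\qquad M_k:=|a_k|+\sum_{j=1}^n|Q_{kj}|,
\end{equation}
where $\lambda$ is given by \eqref{eq:lambda} for the function $g(x_C,y_D)$ obtained by substituting all the fixed values, including $\tilde x_k$, into $x\tr Qy+a\tr x+b\tr y-c$.
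\end{theorem}

The proof is in Section~\ref{sec:lifting}. In Example~\ref{ex:one} we have $\lambda=1$ and $M_k=2$, so \eqref{eq:coefficient} returns the best coefficient.

\begin{remark}\label{rem:general}
The same reasoning lifts all variables at once from any constraint $G(z,t)\ge0$ with $G$ multi-affine on $[0,1]^N\times[0,1]^p$. Fix $t=\tilde t\in\{0,1\}^p$, put $g=G(\cdot,\tilde t)$, and let $h$ and $r$ be as in Proposition~\ref{prop:penalty}. Let $M_k$ be the maximum of $|\partial G/\partial t_k|$ over the box. At a feasible point, $-g(z)\le G(z,t)-G(z,\tilde t)\le\sum_kM_k|t_k-\tilde t_k|$. Hence \eqref{eq:penalty} gives the valid inequality
\[
h(z)+\lambda\sum_{k=1}^pM_k(1-2\tilde t_k)(t_k-\tilde t_k)\ \ge\ r .
\]
\end{remark}

\subsection{The lifting function of the bilinear cover inequality}

This subsection is an application of Proposition~\ref{prop:penalty}, and plays no part in the proof of Theorem~\ref{thm:lifting}.

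Following~\cite{gdr}, positive numbers $a_1,\dots,a_n$ form a \textit{minimal cover} of $d>0$ if their sum exceeds $d$ but no proper subsum does. In that case $\Delta:=\sum_ia_i-d>0$ and $d_i:=a_i-\Delta\ge0$. The \textit{bilinear cover inequality} is
\begin{equation}\label{eq:cover}
\sum_{i=1}^n\kappa_i\left(\sqrt{x_iy_i}-1\right)\ge-1,
\qquad\text{where}\quad
\kappa_i:=\frac{\sqrt{a_i}}{\sqrt{a_i}-\sqrt{d_i}}=\frac{a_i+\sqrt{a_id_i}}{\Delta}.
\end{equation}
With the convention $\max\emptyset=-\infty$, its \textit{lifting function} is
\[
\phi(\delta):=\max\left\{\ \sum_{i=1}^n\kappa_i\left(1-\sqrt{x_iy_i}\right)-1\ \Bigm|\ \sum_{i=1}^na_ix_iy_i\ge d-\delta,\ (x,y)\in[0,1]^{2n}\ \right\}.
\]
Let $\rho$ be the largest value of $\sqrt{a_i/d_i}$ over the indices with $d_i>0$, and let $\rho=0$ if there are none. Put $l_-:=1/\Delta$ and $l_+:=(1+\rho)/\Delta$, so that $l_+\ge l_->0$.

\begin{theorem}[{\cite[Theorems~3 and~5]{gdr}}]\label{thm:cover}
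Inequality \eqref{eq:cover} is valid for $\{(x,y)\in[0,1]^{2n}\mid\sum_ia_ix_iy_i\ge d\}$. Moreover, the function
\[
\psi(\delta):=l_+\delta+(l_+-l_-)\min\{\Delta,(-\delta)^+\}
\]
is subadditive, vanishes at $0$, and satisfies $\phi\le\psi$ on $\Real$.
\end{theorem}

The function $\psi$ equals $l_+(\delta+\Delta)-1$ for $\delta\le-\Delta$, equals $l_-\delta$ on $[-\Delta,0]$, and equals $l_+\delta$ for $\delta\ge0$. The maximum defining $\rho$ is attained at the smallest $a_i$ exceeding $\Delta$, so $\psi$ is exactly the two-slope function of~\cite{gdr}. We prove Theorem~\ref{thm:cover} in Section~\ref{sec:cover}.

\section{Future directions}\label{sec:future}

Our proof needs the freedom to move along a coordinate until either a bound or the one constraint is met. Even one additional linear constraint can make the conclusion false.

\begin{example}
Let $T=\{(x,y,t)\in[0,1]^3\mid 4xy+t\ge1,\ x+y\le1\}$. Fixing $t=0$ forces $x=y=1/2$, so $x\ge1/2$ is a seed inequality. For $s\in(0,1]$, the point $\left(\frac{1-s}{2},\frac{1+s}{2},s^2\right)$ lies in $T$. It satisfies $x+\alpha t\ge1/2$ only if $\alpha\ge1/(2s)$. Thus no finite $\alpha$ is valid.
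\end{example}

It would be interesting to know which side constraints preserve the theorem. A second question is computational. Formula \eqref{eq:lambda} ranges over up to $2^N$ vertices, and \eqref{eq:coefficient} need not be the best coefficient. For instance, for the constraint $y-x\ge1/2$ with $x$ fixed at $0$ and seed $y\ge1/2$, it gives $1$ although $-1$ is valid. One may ask for other seeds for which, as for \eqref{eq:cover}, the vertex ratios have a useful bound in closed form.

\section{Proof of Proposition~\ref{prop:penalty}}\label{sec:penalty}

\begin{proof}
Where $g\ge0$, inequality \eqref{eq:penalty} is the hypothesis. It remains to show that
\[
F(z):=h(z)-r-\lambda g(z)\ \ge\ 0\qquad\text{whenever } g(z)<0 .
\]
We use induction on the number of fractional coordinates of $z$. If there are none, then $F(z)\ge0$ by the definition of $\lambda$.

Otherwise, choose a fractional coordinate $z_i$. Let $L$ be the set of points of the cube that satisfy $g\le0$ and agree with $z$ outside coordinate $i$. Since $g$ is affine in this coordinate, $L$ is a closed segment containing $z$. Let $w$ be an endpoint of $L$.
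\begin{itemize}
\item If $g(w)=0$, then $F(w)=h(w)-r\ge0$ by hypothesis.
\item If $g(w)<0$, then $w_i\in\{0,1\}$, for otherwise $L$ would extend beyond $w$. So $w$ has fewer fractional coordinates than $z$, and $F(w)\ge0$ by induction.
\end{itemize}
On $L$ the function $h$ is concave and $g$ is affine, so $F$ is concave. As $F$ is nonnegative at both endpoints, $F(z)\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lifting}}\label{sec:lifting}

\begin{proof}
Write $z=(x_C,y_D)$. The function $g$ is multi-affine, and validity of the seed for $S^0$ means that $h(z)\ge r$ whenever $g(z)\ge0$. Thus Proposition~\ref{prop:penalty} applies.

At a point $(x,y)\in S^k$, the constraint defining $S$ reads
\[
g(z)+(x_k-\tilde x_k)\Bigl(a_k+\sum_{j=1}^nQ_{kj}y_j\Bigr)\ \ge\ 0 ,
\]
and therefore $(-g(z))^+\le M_k|x_k-\tilde x_k|$. Since $\tilde x_k\in\{0,1\}$ and $x_k\in[0,1]$, we have $|x_k-\tilde x_k|=(1-2\tilde x_k)(x_k-\tilde x_k)$. Now \eqref{eq:penalty} gives
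\[
r-h(z)\ \le\ \lambda M_k|x_k-\tilde x_k|\ =\ f_k(x_k-\tilde x_k). \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:cover}}\label{sec:cover}

\begin{proof}
Clearly $\psi(0)=0$. The map $\delta\mapsto(-\delta)^+$ is subadditive, and $t\mapsto\min\{\Delta,t\}$ is nondecreasing and subadditive on $[0,\infty)$. Their composition is therefore subadditive. Since $l_+\ge l_-$, so is $\psi$.

To bound $\phi$, put $s_i=\sqrt{x_iy_i}$. The constraint in the definition of $\phi(\delta)$ becomes
\begin{equation}\label{eq:deficit}
\sum_{i=1}^na_i(1-s_i^2)\le\Delta+\delta .
\end{equation}
For $\delta<-\Delta$ it has no solution, and $\phi(\delta)=-\infty$.

Let $-\Delta\le\delta\le0$. The terms in \eqref{eq:deficit} are nonnegative, so each is at most $\Delta$. This gives $d_i\le a_is_i^2$, and hence $\kappa_i\le a_i(1+s_i)/\Delta$. Therefore
\[
\sum_{i=1}^n\kappa_i(1-s_i)-1\ \le\ \frac1\Delta\sum_{i=1}^na_i(1-s_i^2)-1\ \le\ \frac\delta\Delta\ =\ \psi(\delta).
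\]
The case $\delta=0$ is the validity of \eqref{eq:cover}.

Finally, let $\delta\ge0$. By the validity just shown, Proposition~\ref{prop:penalty} applies with $g=\sum_ia_ix_iy_i-d$, with $h$ the left-hand side of \eqref{eq:cover}, and with $r=-1$. It yields $\phi(\delta)\le\lambda\delta$, so it suffices to check that $\lambda\le l_+$. Take a vertex $v=(x,y)$ with $\varepsilon:=-g(v)>0$, and let $K=\{i\mid x_iy_i=0\}$. Then $\varepsilon=\sum_{i\in K}a_i-\Delta$. In particular $K\neq\emptyset$, and so $\sum_{i\in K}d_i\le\varepsilon$. Since $\sqrt{a_id_i}\le\rho d_i$ for every $i$,
\[
r-h(v)\ =\ \sum_{i\in K}\kappa_i-1\ =\ \frac1\Delta\Bigl(\varepsilon+\sum_{i\in K}\sqrt{a_id_i}\Bigr)\ \le\ \frac{1+\rho}{\Delta}\,\varepsilon\ =\ l_+\varepsilon .
\]
Thus every ratio in \eqref{eq:lambda} is at most $l_+$.
\end{proof}

\end{document}
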